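\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,urlcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bff}{\mathbf{f}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title{A short proof of positivity and of the sharp error estimate for best rational approximations of inverse fractional powers of SPD M-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

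\begin{document}
\maketitle

\begin{abstract}
Let $\calA$ be a symmetric positive definite M-matrix with spectrum in $(0,1]$, let $0<\alpha<1$, and let $r$ be the best uniform rational approximation (BURA) of type $(k,k)$ of $t^{1-\alpha}$ on $[0,1]$. Harizanov and Margenov showed that $\calA^{-1}r(\calA)$ is doubly nonnegative, and that it approximates $\calA^{-\alpha}$, in suitable energy norms, with error at most $4^{2-\alpha}\sin(\pi\alpha)e^{-2\pi\sqrt{(1-\alpha)k}}(1+o(1))$. Their proof quotes an interlacing lemma of Saff and Stahl and Stahl's strong asymptotic formula for the scalar error, whose published proof takes more than sixty pages.

We prove the theorem without either result. From approximation theory we use only the classical existence and alternation theorem. One application of Cauchy's formula gives the positivity. A second contour integral, averaged over the shifts of $r$ by constants, gives the error estimate with its sharp constant. The argument also yields an explicit bound for every $k\ge 1/(4(1-\alpha))$ and replaces $o(1)$ by $O(k^{-1/2})$.
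\end{abstract}

\section{Introduction}\label{section1}

Discretization of a fractional diffusion problem leads to a linear system
\[
\calA^\alpha\bfu=\bff,\qquad 0<\alpha<1,
\]
where $\calA\in\RR^{N\times N}$ is sparse, symmetric and positive definite (SPD), and is scaled to have its spectrum in $(0,1]$. Throughout the paper we write
\[
s:=1-\alpha\in(0,1).
\]
The BURA method of \cite{HLMMV} replaces the solution $\calA^{-1}\calA^{s}\bff$ by $\calA^{-1}r(\calA)\bff$, where $r$ is the best rational approximation of type $(k,k)$ of $t^s$ on $[0,1]$. Harizanov and Margenov \cite[Theorem 4.4]{HM} proved that for an M-matrix $\calA$ this method preserves positivity, and they gave a sharp estimate of its error. Their deduction is brief, because the difficulty lies in two quoted results about the scalar function $r$ and its error $E$. The relevant earlier work is as follows.

\begin{itemize}
\item[\bf A1] Location of the poles.

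Saff and Stahl \cite{SS} showed that the zeros and poles of $r$ are negative and interlace. This is the source of positivity in \cite{HM}. Facts of this kind belong to the theory of rational interpolation of Markov functions, see Gonchar and L\'opez \cite{GL} and the account in \cite[Section 2]{BBL}.

\item[\bf A2] The rate of convergence.

Newman \cite{Newman} discovered root-exponential convergence in the case $s=1/2$. Ganelius \cite{Ganelius} and Vyacheslavov \cite{Vyacheslavov} found the correct exponent $-2\pi\sqrt{sk}$. These results do not give the constant needed in \cite{HM}.

\item[\bf A3] The sharp constant.

Stahl proved that
\begin{equation}\label{eq:stahl}
\lim_{k\to\infty}e^{2\pi\sqrt{sk}}E=4^{1+s}|\sin\pi s|.
\end{equation}
The note \cite{Stahl93}, which is the reference used in \cite{HM}, outlines the proof. The complete proof, which covers all positive exponents, is the 66-page paper \cite{Stahl03}. In the outline, the quotient $(z^s-r)/(z^s+r)$ passes through a chain of transformations, the boundary values of the result are estimated, and it is compared with an extremal Green potential, which is analyzed by means of elliptic integrals. We know of no shorter proof of \eqref{eq:stahl}, or of its upper half, for all $0<s<1$.
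\end{itemize}

Here we prove the theorem of \cite{HM} without using A1--A3. The idea is that for $|c|<E$ every shift $\rho=r+c$ interpolates $t^s$ at $2k+1$ points. For any such interpolant, Cauchy's theorem gives
\[
\int_0^1\log\left|\frac{\rho(t)-e^{-2\pi is}t^s}{\rho(t)-t^s}\right|\frac{dt}{t\sqrt{1-t}}\ \ge\ 2\pi^2k,
\]
wherever in $(0,1)$ the points lie. We average this inequality over $c=E\cos\varphi$. The oscillating term $\log|\rho(t)-t^s|$ then becomes the constant $\log(E/2)$, and the triangle inequality leaves an elementary relation between $E$ and $k$. No information on the asymptotic distribution of poles or alternation points is needed, and no extremal potential has to be found.

Several ingredients have precedents. The plan of studying a M\"obius transform of $r(z)/z^s$, and of recovering $E$ from the number of zeros of the error, is Stahl's. For $s=1/2$ the quotient goes back to Newman, and the function $g$ in Lemma~\ref{lem:mean} corresponds to the inverse Joukowski map in Stahl's chain. Shifts of the error by constants are combined with the argument principle, for polynomial approximation, in \cite[Section 5]{NPVY}. Proposition~\ref{prop:interp} is a version of the known facts in A1, and the contour integral in Lemma~\ref{lem:count} is of the classical Jensen--Carleman type. The passage from scalars to matrices follows \cite{HLMMV,HM}. Our contribution is the integral inequality above and its averaging, which together replace the asymptotic analysis in A3.

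Section~\ref{section2} contains the one property of M-matrices that we need. Section~\ref{section3} introduces the BURA and shows that rational interpolants of $t^s$ have positive partial fractions. The error bound and the main theorem are proved in Section~\ref{section4}. A comparison with computed errors and some concluding remarks close the paper.

\section{SPD M-matrices and their resolvents}\label{section2}

\begin{definition}
A \emph{normalized SPD M-matrix} is a real symmetric matrix with nonpositive off-diagonal entries and with all eigenvalues in $(0,1]$. A real symmetric matrix is \emph{doubly nonnegative} if it is positive definite and has no negative entry.
\end{definition}

\begin{proposition}\label{prop:resolvent}
If $\calA$ is a normalized SPD M-matrix and $d\le0$, then $(\calA-dI)^{-1}$ is doubly nonnegative.
\end{proposition}

\begin{proof}
Positive definiteness is clear. The diagonal entries of $\calA$ are at most $1$, so $\calB=I-\calA$ is entrywise nonnegative. Its spectrum lies in $[0,1)$. Hence $(\calA-dI)^{-1}=\sum_{j\ge0}(1-d)^{-j-1}\calB^j$ is entrywise nonnegative.
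\end{proof}

\section{Positive approximations from rational interpolants}\label{section3}

The \emph{degree} of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. Constants have degree $0$. For an integer $k\ge1$, let $\calR(k,k)$ be the set of real rational functions of degree at most $k$. We use the following classical theorem, see \cite[Chapter II]{Achieser} or \cite[Chapter 24]{Trefethen}.

\medskip\noindent
\textbf{Alternation theorem.} \emph{A real continuous function $f$ on $[0,1]$ has a unique best uniform approximation $r\in\calR(k,k)$. If $r$ has degree $n$, then $f-r$ takes the values $\pm\max_{[0,1]}|f-r|$ with alternating signs at $k+n+2$ successive points of $[0,1]$.}

\begin{definition}
The \emph{BURA} $r$ is the best uniform approximation of $t^s$ on $[0,1]$ from $\calR(k,k)$. Its error is $E:=\max_{[0,1]}|t^s-r(t)|$. In \cite{HM} these are denoted by $r^1_\alpha$ and $E_\alpha(k,k;1)$.
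\end{definition}

Since $t^s$ is not rational, $E>0$. The scalar error controls the matrix error in the norms $\|\bff\|_{\calA^\gamma}^2=\langle\calA^\gamma\bff,\bff\rangle$.

\begin{proposition}\label{prop:spectral}
If $\calA$ is SPD with spectrum in $(0,1]$, then for all $\gamma\in\RR$ and $\bff\in\RR^N$
\[
\|\calA^{-1}r(\calA)\bff-\calA^{-\alpha}\bff\|_{\calA^{\gamma+1}}\le E\,\|\bff\|_{\calA^{\gamma-1}}.
\]
\end{proposition}

\begin{proof}
Let $f_i$ be the coordinates of $\bff$ in an orthonormal eigenbasis, with eigenvalues $\Lambda_i$. The square of the left side is $\sum_i\Lambda_i^{\gamma-1}(r(\Lambda_i)-\Lambda_i^s)^2f_i^2\le E^2\sum_i\Lambda_i^{\gamma-1}f_i^2$.
\end{proof}

\begin{definition}
A function $\rho\in\calR(k,k)$ of degree $n$ is an \emph{interpolant} if $\rho(t)=t^s$ at $k+n+1$ distinct points $t_i\in(0,1)$, called its \emph{nodes}.
\end{definition}

Adding a constant does not change the degree. By the alternation theorem and the intermediate value theorem,
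\begin{equation}\label{eq:shifts}
r+c\ \text{ is an interpolant for every } c\in(-E,E).
\end{equation}
In what follows $z^s$ is the principal branch on $\CC\setminus(-\infty,0]$.

\begin{proposition}\label{prop:interp}
Every interpolant $\rho$ has degree $k$ and is of the form
\begin{equation}\label{eq:pf}
\rho(z)=c_0+\sum_{j=1}^k\frac{c_jz}{z-d_j},\qquad c_0,\dots,c_k>0,\quad d_1,\dots,d_k<0.
\end{equation}
Its $2k+1$ nodes are the only zeros of $\rho(z)-z^s$ in $\CC\setminus(-\infty,0]$, and they are simple.
\end{proposition}

\begin{proof}
Write $\rho=P/Q$ in lowest terms, with real $P$ and $Q$, and let $n$ be the degree of $\rho$. Let $p$ be the monic polynomial whose zeros are the sign changes of $Q$ on $(-\infty,0)$, each taken once, and let $m=\deg p$. Then $m\le\deg Q\le n\le k$. Choose the common sign of $P$ and $Q$ so that $pQ\ge0$ on $(-\infty,0)$. Put
\[
\omega(z)=\prod_{i=1}^{k+n+1}(t_i-z),\qquad
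S(z)=\frac{p(z)\bigl(P(z)-z^sQ(z)\bigr)}{\omega(z)}.
\]
Note that $\omega>0$ on $(-\infty,0]$. The function $S$ is analytic in $\CC\setminus(-\infty,0]$ and continuous up to both sides of the cut. At infinity it is $O(|z|^{m-k+s-1})$, so it tends to zero. Cauchy's formula on a keyhole contour gives
\begin{equation}\label{eq:S}
S(z)=\frac{\sin\pi s}{\pi}\int_{-\infty}^0\frac{|x|^sp(x)Q(x)}{\omega(x)}\,\frac{dx}{z-x}.
\end{equation}
The density here is positive except at finitely many points. Thus $tS(t)$ is positive and increasing for $t>0$. As $tS(t)=O(t^{m-k+s})$ and $s<1$, this forces $m\ge k$. Hence $m=\deg Q=n=k$, and $Q$ has $k$ simple negative zeros $d_j$. After multiplying $P$ and $Q$ by a positive constant we have $Q=p$, and so
\begin{equation}\label{eq:S2}
S(z)=\frac{Q(z)^2}{\omega(z)}\bigl(\rho(z)-z^s\bigr).
\end{equation}

By \eqref{eq:S}, $\Im S(z)$ and $\Im z$ have opposite signs for nonreal $z$, and $S$ is positive and decreasing on $(0,\infty)$. So $S$ has no zeros off the cut, which proves the last assertion. Also $S(0)>0$, whence $c_0:=\rho(0)>0$. The partial fraction decomposition of $\rho(z)/z$ now gives \eqref{eq:pf} with real $c_j\neq0$. By \eqref{eq:S2},
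\[
S(d_j+i\varepsilon)=i\varepsilon\,c_jd_j\,\frac{Q'(d_j)^2}{\omega(d_j)}+O(\varepsilon^2),\qquad \varepsilon\downarrow0.
\]
The imaginary part is negative, so $c_jd_j<0$, that is, $c_j>0$.
\end{proof}

\section{Analysis of the best rational approximation}\label{section4}

Three lemmas lead to the main theorem. The first reads off the degree of an interpolant from its values on $[0,1]$. Set
\[
\lambda:=e^{-2\pi is},\qquad d\mu(t):=\frac{dt}{t\sqrt{1-t}}.
\]
The number $\lambda$ is chosen so that $z^s$ and $\lambda z^s$ are complex conjugates on the upper side of the negative axis.

\begin{lemma}\label{lem:count}
Every interpolant $\rho$ satisfies
\begin{equation}\label{eq:count}
2\pi^2k\le\int_0^1\log\left|\frac{\rho(t)-\lambda t^s}{\rho(t)-t^s}\right|d\mu(t)\le2\pi^2(k+1).
\end{equation}
\end{lemma}

\begin{proof}
On the closed upper half-plane $H$, with $0\le\arg z\le\pi$, consider
\[
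U(z)=\frac{\rho(z)-z^s}{\rho(z)-\lambda z^s}=\frac{P(z)-z^sQ(z)}{P(z)-\lambda z^sQ(z)},
\]
where $\rho=P/Q$ as above.

Let $z\ne0$ and $\theta=\arg z\in[0,\pi)$. Each term of \eqref{eq:pf} lies in the convex sector $\{0\le\arg\le\theta\}$, and hence so does $\rho(z)$. The point $\lambda z^s$ lies outside this sector, because it has argument $s\theta+(1-s)2\pi\in(\theta,2\pi)$. So $\rho(z)\ne\lambda z^s$. For $z<0$, the numbers $P-z^sQ$ and $P-\lambda z^sQ$ are conjugate. They are nonzero, because $z^s$ is not real, while $P(z)$ and $Q(z)$ are real and not both zero. Therefore
\begin{equation}\label{eq:unimodular}
|U|=1\quad\text{on }(-\infty,0).
\end{equation}
Finally, $U(z)=1+O(|z|^s)$ at $0$, since $\rho(0)>0$, and $U(z)\to1/\lambda$ at infinity.

Thus $U$ is continuous on $H$ and analytic inside, and by Proposition~\ref{prop:interp} it vanishes only at the nodes. Let $\log U$ be the continuous logarithm on $H\setminus\{t_i\}$ with $\log U(0)=0$. Follow it along the positive axis, passing above the nodes. The function $\rho(t)-t^s$ is real, starts positive, and loses $\pi$ of argument at each of its $2k+1$ simple zeros. The function $\rho(t)-\lambda t^s$ starts positive and never meets $(-\infty,0]$, since $\rho(t)>0$ and $\lambda$ is not a positive number. Its argument therefore stays in $(-\pi,\pi)$. It follows that
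\begin{equation}\label{eq:arg}
2k\pi<-\Im\log U(t)<(2k+2)\pi\qquad\text{for }t>1.
\end{equation}

Apply Cauchy's theorem to $\log U(z)/(z\sqrt{1-z})$, with the principal square root, on the upper half-disc of radius $R$. Indent the contour by half-circles of radius $\varepsilon$ at $0$, at $1$ and at the nodes. The arcs contribute $O(R^{-1/2})$, $O(\varepsilon^s)$, $O(\varepsilon^{1/2})$ and $O(\varepsilon|\log\varepsilon|)$, respectively. Hence the integral over the real line, which converges absolutely, is zero. Take its real part. The negative axis drops out by \eqref{eq:unimodular}, and for $t>1$ the boundary value of $1/\sqrt{1-z}$ is $i/\sqrt{t-1}$. We obtain
\[
-\int_0^1\log|U(t)|\,d\mu(t)=\int_1^\infty\bigl(-\Im\log U(t)\bigr)\frac{dt}{t\sqrt{t-1}}.
\]
Since $\int_1^\infty dt/(t\sqrt{t-1})=\pi$, the claim follows from \eqref{eq:arg}.
\end{proof}

The second lemma is the familiar formula for the Green function of $\CC\setminus[-1,1]$.

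\begin{lemma}\label{lem:mean}
For $w\in\CC$ define $g(w)\ge0$ by $2\cosh g(w)=|w-1|+|w+1|$. Then $g=0$ on $[-1,1]$, and for every $w$
\[
\frac1\pi\int_0^\pi\log|w+\cos\varphi|\,d\varphi=g(w)-\log2.
\]
\end{lemma}

\begin{proof}
The first claim is immediate. Write $w=\cosh\zeta$ with $\Re\zeta\ge0$. Then
\[
|w-1|+|w+1|=2|\sinh(\zeta/2)|^2+2|\cosh(\zeta/2)|^2=2\cosh(\Re\zeta),
\]
so $g(w)=\Re\zeta$. Now use $2(w+\cos\varphi)=e^\zeta(1+e^{-\zeta+i\varphi})(1+e^{-\zeta-i\varphi})$ and the identity $\int_{-\pi}^{\pi}\log|1+ae^{i\varphi}|\,d\varphi=0$, valid for $|a|\le1$.
\end{proof}

Averaging the first lemma by means of the second gives the scalar estimate.

\begin{lemma}\label{lem:bound}
If $0<s<1$ and $k\ge1/(4s)$, then
\begin{equation}\label{eq:bound}
E\le\frac{\sin\pi s}{\sinh^2\bigl(\pi\sqrt{sk-1/6}-s\log2\bigr)}.
\end{equation}
\end{lemma}

\begin{proof}
For $0\le t\le1$ put
\[
u(t)=\frac{r(t)-t^s}{E},\qquad w(t)=\frac{r(t)-\lambda t^s}{E},\qquad K=\frac{\sin\pi s}{E}.
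\]
Then $u(t)\in[-1,1]$, and $|w(t)-u(t)|=2Kt^s$ because $|1-\lambda|=2\sin\pi s$.

By \eqref{eq:shifts}, Lemma~\ref{lem:count} applies to $\rho=r+E\cos\varphi$ for each $\varphi\in(0,\pi)$. The integrand in \eqref{eq:count} is then $\log|w(t)+\cos\varphi|-\log|u(t)+\cos\varphi|$. It is nonnegative, since $\rho(t)>0$ and $|\lambda|=1$. So we may average over $\varphi$ and interchange the integrals. Lemma~\ref{lem:mean} gives
\begin{equation}\label{eq:key}
2\pi^2k\le\int_0^1g(w(t))\,d\mu(t)\le2\pi^2(k+1).
\end{equation}

By the triangle inequality, $\cosh g(w)\le\cosh g(u)+|w-u|=1+2Kt^s$. Hence $g(w(t))\le\tau(t)$, where $\tau(t)\ge0$ is defined by
\[
\sinh^2\bigl(\tau(t)/2\bigr)=Kt^s.
\]
The function $\tau$ increases from $0$ to $T:=\tau(1)$, and $s\,dt/t=\coth(\tau/2)\,d\tau$. Therefore
\[
\int_0^1\tau(t)\,\frac{dt}{t}=\frac1s\int_0^T\Bigl(\tau+\frac{2\tau}{e^\tau-1}\Bigr)d\tau\le\frac1s\Bigl(\frac{T^2}{2}+\frac{\pi^2}{3}\Bigr).
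\]
The rest of the measure, $d\nu(t):=d\mu(t)-dt/t$, is positive. The substitution $v=\sqrt{1-t}$ shows that its mass is $\int_0^12\,dv/(1+v)=\log4$, so $\int_0^1\tau\,d\nu\le T\log4$. Multiplying the left inequality in \eqref{eq:key} by $2s$, we get
\[
4\pi^2sk\le T^2+2sT\log4+\frac{2\pi^2}{3}\le(T+s\log4)^2+\frac{2\pi^2}{3}.
\]
Thus $T/2\ge\pi\sqrt{sk-1/6}-s\log2$. The right side is positive for $sk\ge1/4$, because $\pi/\sqrt{12}>\log2$. Since $E=\sin(\pi s)/\sinh^2(T/2)$, this proves \eqref{eq:bound}.
\end{proof}

We can now prove \cite[Theorem 4.4]{HM}, with a rate for its $o(1)$ term.

\begin{theorem}\label{thm:main}
Let $0<\alpha<1$ and $k\ge1$, and let $r\in\calR(k,k)$ be the BURA of $t^{1-\alpha}$ on $[0,1]$. If $\calA$ is a normalized SPD M-matrix, then $\calA^{-1}r(\calA)$ is doubly nonnegative. Moreover, for all $\gamma\in\RR$ and $\bff\ne0$,
\begin{equation}\label{eq:main}
\frac{\|\calA^{-1}r(\calA)\bff-\calA^{-\alpha}\bff\|_{\calA^{\gamma+1}}}{\|\bff\|_{\calA^{\gamma-1}}}
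\le4^{2-\alpha}|\sin\pi(1-\alpha)|\,e^{-2\pi\sqrt{(1-\alpha)k}}\bigl(1+O(k^{-1/2})\bigr)
\end{equation}
as $k\to\infty$, where the implied constant depends only on $\alpha$. For $k\ge1/(4(1-\alpha))$, the left side is also bounded by the right side of \eqref{eq:bound} with $s=1-\alpha$.
\end{theorem}

\begin{proof}
By \eqref{eq:shifts}, $r$ is an interpolant. Proposition~\ref{prop:interp} gives
\[
\calA^{-1}r(\calA)=c_0\calA^{-1}+\sum_{j=1}^kc_j(\calA-d_jI)^{-1},\qquad c_j>0,\quad d_j<0,
\]
and this matrix is doubly nonnegative by Proposition~\ref{prop:resolvent}.

By Proposition~\ref{prop:spectral}, the left side of \eqref{eq:main} is at most $E$, and Lemma~\ref{lem:bound} gives the explicit bound. The argument of $\sinh$ in \eqref{eq:bound} is $a=\pi\sqrt{sk}-s\log2+O(k^{-1/2})$. Hence
\[
\frac1{\sinh^2a}=\frac{4e^{-2a}}{(1-e^{-2a})^2}=4^{1+s}e^{-2\pi\sqrt{sk}}\bigl(1+O(k^{-1/2})\bigr),
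\]
which yields \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:sharp}
The right inequality in \eqref{eq:key}, unused so far, shows that the constant is sharp. Fix $s$ and let $k\to\infty$, so that $K\to\infty$ by Lemma~\ref{lem:bound}. Put $L=\log(4K)$ and $\delta=K^{-1/s}$. For $\delta\le t\le1$ we have $y:=4Kt^s\ge4$ and
\[
e^{g(w)}\ge2\cosh g(w)-1\ge2|w|-1\ge y-3.
\]
Since $\log(y-3)\ge\log y-3/(y-3)\ge\log y-12/y$, it follows that
\[
g(w(t))\ge L+s\log t-3(\delta/t)^s.
\]
Over $[\delta,1]$, the right side has integral $L^2/(2s)+O(1)$ with respect to $dt/t$. With respect to $\nu$, whose density is bounded near $0$, it has integral $L\log4+O(1)$. As $g\ge0$, \eqref{eq:key} gives $(L+s\log4)^2\le4\pi^2sk+O(1)$. This is a lower bound for $E=4\sin(\pi s)e^{-L}$. Together with Lemma~\ref{lem:bound} it gives
\[
E=4^{1+s}\sin(\pi s)\,e^{-2\pi\sqrt{sk}}\bigl(1+O(k^{-1/2})\bigr),\qquad 0<s<1,
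\]
and in particular Stahl's limit \eqref{eq:stahl} for these $s$. The left side of \eqref{eq:main} equals $E$ when $\calA$ is the $1\times1$ matrix whose entry is a positive alternation point. So the constant in \eqref{eq:main} cannot be lowered.
\end{remark}

\section{Numerical comparison}\label{section5}

Table~\ref{table1} sets the explicit bound \eqref{eq:bound} beside the errors computed in \cite[Table 1]{HM}. It is an illustration and plays no part in the proofs. At these small degrees the bound exceeds the computed error by a factor between $1.7$ and $2.2$. By Remark~\ref{rem:sharp}, for fixed $\alpha$ the factor tends to $1$ as $k\to\infty$.

\begin{table}[ht]
\centering
\caption{The error $E$ reported in \cite{HM} and the bound \eqref{eq:bound}, rounded to three digits.}\label{table1}
\medskip
\begin{tabular}{|c|cc|cc|cc|}
\hline
 & \multicolumn{2}{c|}{$k=5$} & \multicolumn{2}{c|}{$k=6$} & \multicolumn{2}{c|}{$k=7$}\\
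$\alpha$ & $E$ & bound & $E$ & bound & $E$ & bound\\ \hline
0.25 & 2.87e-5 & 5.47e-5 & 9.25e-6 & 1.67e-5 & 3.26e-6 & 5.63e-6\\
0.50 & 2.69e-4 & 5.43e-4 & 1.07e-4 & 2.04e-4 & 4.60e-5 & 8.34e-5\\
0.75 & 2.72e-3 & 5.80e-3 & 1.43e-3 & 2.83e-3 & 7.90e-4 & 1.48e-3\\ \hline
\end{tabular}
\end{table}

\section{Concluding remarks}\label{section6}

Both parts of the theorem of Harizanov and Margenov follow from the fact that the shifts $r+c$, $|c|<E$, are interpolants of $t^s$. Positivity uses only $c=0$, and the error estimate uses the average over $c$. The proof also accounts for each factor of the constant $4^{1+s}\sin\pi s$. The factor $2\sin\pi s$ is $|1-\lambda|$, a further factor $2$ comes from the $\log 2$ in Lemma~\ref{lem:mean}, and $4^s$ comes from the mass $\log4$ of $\nu$.

We have treated the exponents $0<s<1$, which are exactly those needed for the matrix theorem. Stahl's formula holds for all $s>0$. For $s>1$ the representation \eqref{eq:pf} is no longer available, and we make no claim about that range.

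\end{document}
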